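# The Limit Set of the Gradient Bandit Algorithm in Every Finite Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite game in which each player runs the gradient bandit algorithm (softmax REINFORCE with one sample per update) at a fixed learning rate and observes only its own Bernoulli reward. We determine which sets of profiles can survive in the long run, for every game, all learning rates and every initial state. If payoffs have no ties, play settles in a sink equilibrium and the settling time has a polynomial tail. If the game is also weakly acyclic, play converges at a polynomial rate to a pure Nash equilibrium, although exact gradient ascent can fail to do so. With ties, the surviving set need not be a sink equilibrium, and we identify what replaces it. The proof derives a Foster–Lyapunov drift condition from the entropy production of a nearby Markov chain whose invariant measure does not depend on the payoffs.

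## 1. Introduction.

A learner facing a multi-arm bandit repeatedly selects an arm and receives a random reward. In many applications the reward also depends on the arms selected by other learners, who cannot be observed. The learners are then playing a game, and the basic question is where their play ends up.

The most familiar policy gradient method for a bandit is the gradient bandit algorithm [22, 23]. It keeps one weight per arm, samples from the softmax of the weights, and takes one stochastic gradient step. Denisov and Walton [6] pointed out that a policy gradient method whose learning rate does not depend on time is a Markov chain, and that it learns by being transient. In this way they proved logarithmic regret for their algorithm SAMBA, and they proposed carrying the method to other algorithms and settings. For a single learner, the gradient bandit algorithm is now known to find the best arm at any fixed learning rate [16, 21].

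With several learners there is in general no objective that the gradient steps increase, and no evident Lyapunov function. Papadimitriou and Piliouras [20] proposed that the outcome of learning should be read from the graph of improving deviations, whose closed classes are the *sink equilibria* [8]. For the replicator dynamic, the conjectured one-to-one correspondence between attractors and sink equilibria is false [3].

We show that the gradient bandit algorithm has an exact combinatorial description. Without ties, its possible outcomes are precisely the sink equilibria, and it reaches one at a polynomial rate. With ties, the outcomes are sets that we call traps. The players need no clock, inertia, added exploration or tuning.

### 1.1. Further Literature.

Regret bounds for a single gradient bandit learner are given in [2, 13]. Li, Lai and Wang [14] study the same update for players who share a common reward.

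Every attractor of the replicator dynamic contains a sink equilibrium [4]. For regularized learning driven by Brownian noise, Cauvin, Legacci and Mertikopoulos [5] show that each player comes close to a pure strategy infinitely often, and they characterize the locally attracting faces of the strategy space. These results do not identify the limit set from a given initial state. Hakim et al. [10] model ties by edges of infinitesimal probability. Our treatment of ties resembles the first round of their reduction, but the resulting sets differ from theirs.

Weakly acyclic games were introduced by Young [24]. Payoff-based rules that find their equilibria have been built from experimentation, inertia and estimation phases [1, 15].

Our proof borrows several ideas. Volume preservation is a classical obstruction to the stability of mixed equilibria [7, 11]. Replacing a gradient step by a gradient flow appears in [12]. Entropy estimates of the kind we use go back to Nash [18], contracting learning models are the subject of [19], and drift over state-dependent times is treated in [17]. The variables $e^{-\theta_a}$ are used in [13], and the contraction in Proposition 5 follows [9].

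### 1.2. Organization.

Section 2 gives a heuristic account and states the results. Section 3 fixes notation. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5. Supporting lemmas are proved in the Appendix.

## 2. Preliminaries.

### 2.1. Heuristic Motivation.

Suppose that at time $t$ each player has a leading arm, and all other arms have probability of order $1/t$. Each of those arms is played only a bounded number of times between $t$ and $2t$, so sampling noise remains important at every scale.

To overtake the leader, the log-odds of an arm must travel a distance of about $\log t$. They move as a random walk whose drift is the advantage of the arm, and the walk speeds up as it goes. During the $k$-th doubling of time, a better arm therefore takes over with probability of order $1$. An equally good arm does so with probability of order $1/k$, and a worse arm with probability $e^{-ck}$.

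Since $\sum 1/k=\infty$, a tie is eventually crossed if play would otherwise keep returning to it. A profile that play soon leaves is revisited only after a tie has been crossed. Since $\sum 1/k^2<\infty$, ties at such profiles are crossed only finitely often.

The difficulty lies in the premise. A group of players might cycle rapidly for ever, and the others would then respond only to the average of the cycle. Most of the proof is devoted to excluding this.

### 2.2. Algorithm and Main Results.

There are $n\ge2$ players. Player $i$ has a finite set $\mathcal A_i$ of at least two arms. A *profile* $s$ consists of one arm for each player. When $s$ is played, a reward vector $R\in\{0,1\}^n$ is drawn from a law depending only on $s$, with means $r_i(s)$. We assume that every reward vector has positive probability. This holds for independent Bernoulli rewards with means in $(0,1)$.

Player $i$ has a learning rate $\alpha_i>0$ and weights $\theta_i=(\theta_a:a\in\mathcal A_i)$. In each round it independently draws an arm $S_i$ from
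$$p_a=\frac{e^{\theta_a}}{Z_i},\qquad Z_i=\sum_{a\in\mathcal A_i}e^{\theta_a},$$
and performs the update
$$\theta_i\leftarrow\theta_i+\alpha_iR_i\,(e_{S_i}-p_i),\tag{1}$$
where $e_a$ is a unit vector. Its *leader* $\ell_i$ is its arm of greatest weight, with ties broken in a fixed order. We write $\ell(t)$ for the profile of leaders and $p(t)$ for the vector of all probabilities. We identify a profile with the corresponding vertex of the strategy space.

A *deviation* $s\to s'$ changes the arm of one player. It is *improving*, *neutral* or *worsening* according as that player's mean reward rises, is unchanged or falls.

A *sink* is a minimal nonempty set of profiles closed under improving deviations. A profile is *resting* if it belongs to a sink. A deviation is *admissible* if it is improving, or if it is neutral and starts at a resting profile. A *trap* is a minimal nonempty set closed under admissible deviations. In a game without ties, the traps are exactly the sink equilibria.

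**Theorem 1.** *Fix any game, learning rates and initial weights. Let $\mathcal H$ be the set of profiles that lead infinitely often.*

*a) With probability 1, $\mathcal H$ is a trap.*

*b) With probability 1, every profile in $\mathcal H$ is a limit point of $p(t)$, and every other limit point lies on a segment joining the ends of an admissible deviation within $\mathcal H$.*

*c) Every trap equals $\mathcal H$ with positive probability.*

A trap with one element is a strict Nash equilibrium. Hence $p(t)$ converges almost surely if and only if every trap is a strict Nash equilibrium.

**Theorem 2.** *a) Suppose that no resting profile has a neutral deviation. Then there are constants $c,C>0$ such that, for $t\ge1$,*
$$\mathbb P\big(\ell(t')\notin\mathcal H\text{ for some }t'\ge t\big)\le Ct^{-c}.$$

*b) Suppose that from every profile some path of improving deviations leads to a strict Nash equilibrium. Then $p(t)$ converges almost surely to a random strict Nash equilibrium $s^\star$, and*
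$$\mathbb E|p(t)-s^\star|\le Ct^{-c}.$$
*With probability 1, the profile $s^\star$ is played in all but $O(\log T)$ of the first $T$ rounds.*

Part b) covers every weakly acyclic game without ties, and so every ordinal potential game without ties.

**Discussion on Conditions.** Ties change the answer. Consider the following two-player game, where an entry $x$ stands for the mean reward $(1+x)/4$.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 2, 2 | 2, 1 | 0, 0 |
| **2** | 2, 1 | 1, 2 | 1, 1 |
| **3** | 0, 0 | 0, 1 | 2, 2 |

The sinks are $\{(1,1)\}$ and $\{(3,3)\}$. If all neutral deviations are counted as edges, as in [10], the only sink equilibrium is $\{(3,3)\}$. Yet the cycle $(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,1)$ is a trap, because the neutral deviation $(2,1)\to(2,3)$ is not admissible. With positive probability the players visit these four profiles for ever.

Sampling noise is essential. Take three players with equal learning rates and arms $0,1$, and let $x_i$ be the probability of arm $1$. Let arm $0$ have mean $1/2$ and arm $1$ have mean $1/2+D_i/10$, where
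$$D_1=2x_2-1+2x_3,\qquad D_2=1-2x_1+2x_3,\qquad D_3=3x_1x_2-2 .$$
There are no ties and the only sink is $\{(1,1,1)\}$, so (1) converges to it almost surely. After rescaling time, exact gradient ascent is $\dot x_i=x_i^2(1-x_i)^2D_i$. Along this flow,
$$Q=\int_{1/2}^{x_1}\frac{2u-1-2x_3}{u^2(1-u)^2}\,du+\int_{1/2}^{x_2}\frac{2u-1+2x_3}{u^2(1-u)^2}\,du$$
satisfies $\dot Q=\dot x_3\,\partial Q/\partial x_3$. While $x_1,x_2\in[\frac14,\frac34]$, the variable $x_3$ decreases, so $Q$ changes by $O(x_3(0))$ in total. Thus no trajectory that starts close enough to $(\frac12,\frac12,0)$ leaves this region.

The constants in Theorem 2 are not explicit. One cannot take $c=1$ in general, since large learning rates give polynomial regret even for one player [2]. The case of one player is covered by adding an independent second player with a dominant arm. Rewards in $[0,1]$ with any joint law fit the model if each player replaces $R_i$ by a private coin of bias $(1+2R_i)/4$.

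## 3. Model and Notation.

### 3.1. Arms and Weights.

We take the sets $\mathcal A_i$ to be disjoint, and put $N_i=|\mathcal A_i|$ and $N=\sum_iN_i$. The update preserves the sum of each player's weights, which we normalize to zero. Arms that do not lead are *trailing*. Let $q$ and $\psi$ be the largest and second largest probabilities among the trailing arms of all players.

Put $w_a=e^{-\theta_a}$. For $a\in\mathcal A_i$ we have $w_ap_a=1/Z_i$, and $\prod_{a\in\mathcal A_i}w_a=1$. Therefore
$$\frac1{Z_i}\le q^{1-1/N_i},\qquad Z_i\le N_i\prod_{a\in\mathcal A_i\setminus\{\ell_i\}}w_a.\tag{2}$$

### 3.2. The Flow Chain.

For $a\in\mathcal A_i$, let $\Phi_a$ be the time-$\alpha_i$ map of the equation $\dot\theta_i=e_a-p_i(\theta_i)$. The *flow chain* draws arms and rewards as before, but each rewarded player applies $\Phi_{S_i}$ in place of (1). It is used only for comparison. Unless it is named, we mean the chain (1). Their transition operators are $\tilde P$ and $P$ respectively.

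### 3.3. Additional Notation.

Order the weights of player $i$ as $\theta_i^{(1)}\ge\theta_i^{(2)}\ge\cdots$, and set
$$g_i=\theta_i^{(1)}-\theta_i^{(2)},\qquad h_i=\theta_i^{(1)}+\theta_i^{(2)}-2\theta_i^{(3)}\ge g_i,$$
omitting $h_i$ if $N_i=2$. Let $U$ and $V$ be the smallest and second smallest entries in the list of all $g_i$ and $h_i$, and let $z=V-U$. These are Lipschitz functions of $\theta$. Our Lyapunov function is $V$, which stays large when a single player exchanges its two top arms.

We write $\delta F$ for the change of a function $F$ in one round. Positive constants $c,C$ may change from line to line. They depend on the game, the learning rates and the original initial weights. They do not depend on the state from which an estimate is applied.

**Lemma 1.** *There is a constant $z_*$ such that the following hold for one round of either chain.*

*a) $|\delta\theta|\le C$ and $\mathbb E|\delta\theta_a|\le Cp_a(1-p_a)$. The weight $\theta_a$ does not increase unless $a$ is played, and $\delta w_a\le C/Z_i$ for $a\in\mathcal A_i$.*

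*b) With the same arms and rewards, the two updates are at expected distance at most $Cq^2$.*

*c) $ce^{-U}\le q\le e^{-U}$, $\ ce^{-V}\le\psi\le Cqe^{-z/2}$, and $\mathbb E|\delta V|\le C\psi$.*

*d) Suppose $z>z_*$. Let $i$ satisfy $g_i=U$, let $a,b$ be its two top arms, and put $x=\theta_a-\theta_b$. Call all other coordinates passive. The round changes neither $i$, nor $\{a,b\}$, nor the other players' leaders. Before and after it, $U=|x|$ and $V$ is the same function of the passive coordinates. Each passive coordinate moves by at most $C\psi$ in expectation. For the chain (1), with $\Delta=r_i(a,\ell_{-i})-r_i(b,\ell_{-i})$,*
$$\mathbb E\,\delta x=2\alpha_ip_ap_b\Delta+O(\psi),\qquad cq\le\mathbb E(\delta x)^2\le Cq.\tag{3}$$

A state is *$M$-balanced* if $w_a\le Me^{U/N_i}$ for all $i$ and all $a\in\mathcal A_i$.

**Lemma 2.** *a) In an $M$-balanced state, $z\le C_M$ and every trailing arm has probability at least $c_Me^{-U}$.*

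*b) There is $M_0$ with the following property. Suppose that, from the initial weights, a fixed profile $s$ is played and all players are rewarded in every round. Then every state visited is $M_0$-balanced, $s$ eventually leads, and $U\to\infty$.*

## 4. Proof of Theorem 1.

The proof has five parts. Section 4.1 studies a single change of leader. Section 4.2 shows that $V$ grows under the flow chain. Section 4.3 transfers this growth to (1). Section 4.4 shows that admissible deviations are taken, and Section 4.5 that the others eventually are not.

### 4.1. Excursions.

We fix a small $\kappa\in(0,1/(2N)]$ and then a large $G>z_*$, as required in the proof below. A state is *calm* if $z\le G$. We take $G$ large enough that all $M_0$-balanced states, including the initial state, are calm.

The *cost* of a time interval $[t_1,t_2]$ is
$$B=\sum_{t=t_1}^{t_2-1}\Big(|V(t+1)-V(t)|+q(t)e^{-2\kappa z(t)}\Big).$$
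For $2\kappa\le\nu\le1$, Lemma 1c) gives $q^{1-\nu}\le Ce^{\nu V}qe^{-2\kappa z}$. Take $\nu=1$ and $\nu=1/N_i$, and use (2) and Lemma 1a). If $V(t_1)=v$, we obtain
$$|V-v|\le B\ \text{ throughout},\qquad t_2-t_1\le Ce^{v+2B},\qquad w_a(t_2)\le w_a(t_1)+Ce^{v/N_i+2B}.\tag{4}$$

We use the following standard fact twice. Suppose a sum of adapted terms in $[0,C]$ has conditional expected remainder at most $C$ at all times. Then it has a bounded exponential moment, because each further increase by $3C$ has conditional probability at most $1/2$.

An *excursion* runs from a state that is not calm until the first calm time $\zeta$. By Lemma 1d), it concerns a single deviation $s\to s'$. Here $s$ is the leading profile at its start, and $s'$ is obtained by exchanging the two top arms of player $i$. The excursion is improving, neutral or worsening according to this deviation. It is *deep* if $z>V/2$ at some time up to $\zeta$. As $G$ is large, the leader cannot change in an excursion that is not deep.

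**Proposition 1.** *Consider an excursion of cost $B$ that starts with $V=v$ and $z=z_0>G$.*

*a) $\zeta<\infty$ almost surely, $\mathbb Ee^{cB}\le C$, and $\mathbb E\sum_{t<\zeta}q^{1+\kappa}\le Cz_0$.*

*b) If it is worsening, then $\mathbb P(\mathrm{deep})\le Ce^{\kappa z_0-cv}$. If it is neutral, then $\mathbb E[1+B;\mathrm{deep}]\le Cz_0/v$.*

*c) If $z_0$ exceeds a suitable constant, then $s'$ leads at time $\zeta$ with probability at least $1/2$ in the improving case, and at least $1/v$ in the neutral case.*

*Proof.* Use the notation of Lemma 1d). Label the arms so that $\Delta\ge0$, and so that $b$ leads initially if $\Delta=0$. Put
$$\omega(x,V)=e^{-\kappa(V-x)}+e^{-\kappa(V+x)}\in[e^{-\kappa z},2e^{-\kappa z}].$$
Each drift below is computed from (3) and Taylor's formula in $x$. Changes of $V$ and the error in (3) contribute $O(\psi)=O(qe^{-z/2})$. This is absorbed by taking $G$ large once $\kappa$ is fixed.

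If $\Delta>0$, let $\phi=\int_0^x(e^{-\kappa|u|}+\omega(u,V))\,du$. On $|x|\le V+C$ this function and its first derivatives are bounded, and $|\phi_{xx}|\le\kappa\phi_x$. The drift of $x$ is at least $cq$ and its second moment is at most $Cq$. So, for small $\kappa$,
$$\mathbb E\,\delta\phi\ge cq\,(e^{-\kappa U}+e^{-\kappa z}).\tag{5}$$
The same calculation shows that $e^{\kappa(V-x)}$ and $e^{-\kappa(V+x)}$ are supermartingales up to time $\zeta$.

If $\Delta=0$, then $\omega_{xx}=\kappa^2\omega$ gives $\mathbb E\,\delta\omega\ge cqe^{-\kappa z}$. The function $|x|+e^{-\kappa|x|}/\kappa$ has second derivative $\kappa e^{-\kappa|x|}$. Hence (5) holds for $\phi=-z+e^{-\kappa U}/\kappa+\omega$.

a) Sum the drift of the bounded function $\phi$ if $\Delta>0$, or of $\omega$ if $\Delta=0$. From every state this gives
$$\mathbb E\sum_{t<\zeta}qe^{-\kappa z}\le C.\tag{6}$$
Thus the expected remaining cost is always at most $C$, which gives the exponential moment. By (4), $\zeta$ is finite. Summing (5), with $-Cz_0\le\phi(0)$ and $\phi\le C$, gives the last bound.

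b) Let $\varrho$ be the first time that $z>V/2$ or $V<v/2$. If $\varrho\le\zeta$, then either $B\ge v/2$ or $z$ reaches $v/4$. The first event has probability at most $Ce^{-cv}$.

In the worsening case, $e^{\kappa(V-x)}$ starts at $e^{\kappa z_0}$ and dominates $e^{\kappa z}$. The maximal inequality gives the claim.

In the neutral case, $C-\phi$ is a supermartingale that dominates $z$. So $\mathbb P(\mathrm{deep})\le\mathbb P(\varrho\le\zeta)\le Cz_0/v$. Now apply this bound at time $t+1$ for each $t<\varrho\wedge\zeta$, and apply part a) at time $\varrho$. We obtain
$$\mathbb E[B;\mathrm{deep}]\le\frac Cv\,\mathbb E\sum_{t<\zeta}z\,(\psi+qe^{-2\kappa z})+C\,\mathbb P(\varrho\le\zeta).$$
By (6), this is at most $Cz_0/v$.

c) Initially $V+x=z_0$. If $b$ leads at time $\zeta$, then $V+x\le G$ at that time. In the improving case, the supermartingale $e^{-\kappa(V+x)}$ bounds the probability of this by $e^{-\kappa(z_0-G)}$.

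In the neutral case, $V+x$ has drift $O(\psi)$ and lies in $[0,2(v+B)]$. Optional stopping and (6) give
$$z_0-C\le G+2v\,\mathbb P(a\text{ leads at time }\zeta)+2\,\mathbb EB,$$
as required. ∎

### 4.2. Entropy of the Flow Chain.

Let $m(\theta)=\prod_iZ_i^2$, and write $dm=m(\theta)\,d\theta$ on the space of normalized weights.

For one player, the vector field $e_a-p$ has divergence $-(1-|p|^2)$. The derivative of $\log(Z^2p_a)=\log Z+\theta_a$ along this field is
$$p\cdot(e_a-p)+1-p_a=1-|p|^2 .$$
By Liouville's formula, $\Phi_a$ preserves the measure $p_a\,dm$.

For a profile $s$ and a reward vector $R$, let $\Phi_{s,R}$ be the joint update, and let $\pi_{s,R}(\theta)=\mathbb P(R\mid s)\prod_ip_{s_i}$ be its probability. Then $\Phi_{s,R}$ preserves $\pi_{s,R}\,dm$. So if the flow chain has density $f_t$ with respect to $dm$, then
$$f_{t+1}=\sum_{s,R}\pi_{s,R}\;f_t\circ\Phi_{s,R}^{-1}.$$
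At each point this is a convex combination. In particular, $dm$ is invariant whatever the payoffs.

Put $\Gamma_a=\Phi_a^{-1}$, and define
$$\mathsf H(t)=-\int f_t\log f_t\,dm,\qquad\mathcal E(F)=\sum_a\int p_a\,(F\circ\Gamma_a-F)^2\,dm.$$
Our densities will be bounded and compactly supported, so these integrals are finite.

Every random variable $X\ge0$ satisfies $\mathbb E[X\log X]-\mathbb EX\log\mathbb EX\ge\operatorname{Var}\sqrt X$. Apply this to the convex combination above. The identity map has weight at least $c$, and $\Gamma_a$ has weight at least $cp_a$. Integrating gives
$$\mathsf H(t+1)-\mathsf H(t)\ge c\,\mathcal E\big(\sqrt{f_t}\big).\tag{7}$$

We combine this with two Hardy inequalities. Put $\gamma=1-1/N$.

**Lemma 3.** *If $\int F^2dm=1$, then for every $\epsilon>0$,*
$$\int q^\gamma F^2dm\le C\big(\epsilon^{\gamma-1}\mathcal E(F)+\epsilon^\gamma\big),\qquad\int\psi F^2dm\le C\mathcal E(F).$$

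The next result holds uniformly, however widely the trailing probabilities differ.

**Proposition 2.** *Let $A\ge3$, let $\theta^\circ$ be calm, and put $v=V(\theta^\circ)$ and $T=\lceil Ae^v\rceil$. Start the flow chain uniformly on the ball of radius $1/A$ about $\theta^\circ$. Then, with constants independent of $A$ and $\theta^\circ$,*
$$\mathbb E\max_{t\le T}|V(t)-v|\le C\log A,\qquad\mathbb P\Big(\max_{t\le T}V(t)<v+\tfrac12\log A+1\Big)\le C\Big(\frac{\log A}{\sqrt A}\Big)^\gamma.$$

*Proof.* Put $L=e^v$ and $\mathcal D=\sum_{t<T}\mathcal E(\sqrt{f_t})$. We will show that $\mathcal D\le C\log A$. A superscript $\circ$ denotes a value at $\theta^\circ$.

First we bound the entropy. For $a\in\mathcal A_i$, let $\hat w_a=w_a^\circ+L/Z_i^\circ$. Since $\theta^\circ$ is calm, its trailing probabilities are at most $C/L$. So $\hat w_a\le Cw_a^\circ$ for trailing arms, and $\hat w_a\le CLw_a^\circ$ for the leader. Hence $\prod_{a\in\mathcal A_i}\hat w_a\le CL$. The same product with any one factor omitted is at most $CZ_i^\circ$.

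Let $\Lambda=1\vee\max_aw_a/\hat w_a$. For each choice of leaders, use the trailing weights as coordinates and integrate the second bound in (2). This gives
$$\int_{\{\Lambda\le y\}}dm\le Cy^{2N}m^\circ\quad(y\ge1),\qquad\text{so}\qquad\int\Lambda^{-2N-1}dm\le Cm^\circ.$$
Gibbs' inequality now gives $\mathsf H(T)\le\log m^\circ+C+C\,\mathbb E\log\Lambda(T)$. Since $\log m$ is Lipschitz, $\mathsf H(0)\ge\log m^\circ-C\log A$. By (7),
$$\mathcal D\le C\log A+C\,\mathbb E\log\Lambda(T).\tag{8}$$

Next we bound $\Lambda(T)$. Fix a player, drop its index, and put
$$\sigma(t)=\sum_{t'<t}\frac1{Z(t')},\qquad y(t)=1+\frac{Z^\circ\sigma(t)}L.$$
By Lemma 1a), $w_a(T)/\hat w_a\le Cy(T)$ for each of this player's arms.

Let $t_a$ be the first round in which $a$ is played. Let $\Xi$ be the maximum of $1$ and the ratios $w_a(0)/\sigma(t_a+1)$ with $t_a<\infty$. For $t\le t_a$ we have $w_a(t)\ge w_a(0)$, and so
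$$p_a(t)\le\frac{\sigma(t+1)-\sigma(t)}{w_a(0)}.$$
Summing over the rounds with $\sigma(t+1)<w_a(0)/\xi$ shows that $\mathbb P(\Xi>\xi)\le N/\xi$ for $\xi\ge1$. Thus $\mathbb E\log\Xi\le C$.

Let $\mathcal B$ consist of $\ell^\circ$ and the arms played before time $t$, and let $k=|\mathcal B|$. Weights outside $\mathcal B$ have not increased, so $\prod_{a\in\mathcal B}w_a$ has not increased. At most one arm of $\mathcal B$ leads. Therefore
$$Z(t)^{-k}=\prod_{a\in\mathcal B}p_a(t)w_a(t)\le q(t)^{k-1}\,\frac C{Z^\circ}\,\big(\Xi\sigma(t)\big)^{k-1}.$$
Since $(k-1)/k\le\gamma$, it follows that
$$y(t+1)-y(t)=\frac{Z^\circ}{LZ(t)}\le\frac CL\Big(\Xi\,y(t)\,\big(1+Lq(t)\big)\Big)^\gamma.$$
By concavity,
$$y(T)^{1-\gamma}\le1+C\,\Xi^\gamma\,\frac1L\sum_{t<T}(1+Lq(t))^\gamma.$$
Lemma 3 with $\epsilon=1/L$ shows that $L^{-1}\sum_{t<T}(1+Lq(t))^\gamma$ has mean at most $C(A+\mathcal D)$. Jensen's inequality and (8) now give $\mathcal D\le C\log(A+\mathcal D)$. Hence $\mathcal D\le C\log A$.

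The first claim follows because $\mathbb E\sum_{t<T}|\delta V|\le C\,\mathbb E\sum_{t<T}\psi\le C\mathcal D$.

For the second, choose $t<T$ with $\mathcal E(\sqrt{f_t})\le C\epsilon$, where $\epsilon=\log A/(AL)$. Lemma 3 gives $\mathbb E\,q(t)^\gamma\le C\epsilon^\gamma$. If $V(t)<v+\frac12\log A+1$, then $q(t)\ge c/(L\sqrt A)$. Markov's inequality completes the proof. ∎

### 4.3. An Embedded Chain.

We return to (1). Its update is close to that of the flow chain except during a change of leader. The next two lemmas let us show that the discrepancy incurred there is forgotten.

**Lemma 4.** *Start the flow chain at $\theta$ and at $\theta'$. If the two copies receive the same arms and rewards, their Euclidean distance never increases. The two laws of the infinite sequence of arms and rewards are within total variation distance $C|\theta-\theta'|$.*

**Lemma 5.** *Consider the flow chain of one player with two arms whose means lie in $(0,1)$, in the coordinate $x=\theta_a-\theta_b$. Every bounded Lipschitz harmonic function of this chain is constant.*

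We now define a *stage* of (1), started at a calm state $\theta^\circ$ with $V=v$. It depends on a large constant $A$ and a still larger constant $v_0$.

In Proposition 2, the probabilities of the events $\{\max_{t\le T}|V(t)-v|\ge j\log A\}$, $j\ge1$, have bounded sum. The harmonic series diverges. So there is a constant $j_0$, independent of $A$ and $\theta^\circ$, such that for some $j\le j_0$ this probability is at most $1/(20j)$. Take the least such $j$, and put
$$d_+=\tfrac12\log A,\qquad d_-=j\log A+1.$$

If $v\ge v_0$, let $\tau'$ be the first time that $V\notin(v-d_-,v+d_+)$ or $t\ge A^2e^v$. If $v<v_0$, let $\tau'$ be the first time that $V\ge v_0+d_+$. The stage ends at the first calm time $\tau\ge\tau'$.

Within a stage, we start an excursion whenever $z>G+1$ and none is in progress. We also start one at $\tau'$ if that state is not calm and none is in progress. Thus every excursion starts with $z\le G+C$, and $z\le G+1$ outside excursions.

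**Proposition 3.** *The constants $A$ and $v_0$ can be chosen so that every stage has the following properties.*

*a) Its cost $B$ satisfies $B\ge c$ and $\mathbb Ee^{cB}\le C$.*

*b) It contains a deep worsening excursion with probability at most $Ce^{-cv}$. It contains a deep neutral excursion with probability at most $C/(1+v)$, and at least two with probability at most $C/(1+v)^2$.*

*c) $\mathbb EV(\tau)\ge v+1$.*

*Proof.* Suppose first that $v<v_0$. From any state, a bounded number of rounds in which all leaders are played and rewarded raises $U$ above $v_0+d_+$. So $\tau'$ has a uniform geometric tail. Proposition 1a) gives the exponential moment, and $B\ge d_+$. It also gives $\mathbb EV(\tau)\ge v+d_+-C$ with $C$ independent of $A$. Part b) holds by enlarging $C$. From now on let $v\ge v_0$.

a), b) Outside excursions and before $\tau'$, we have $q\le Ce^{d_--v}$. The sum of $q$ over these rounds is therefore at most a constant $C_A$. Before each new excursion, except possibly the last, $z$ must travel a distance of at least $1$ in such rounds. Also $\mathbb E|\delta z|\le Cq$. Hence at any time the expected number of excursions still to come is at most $C_A$.

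Proposition 1 now gives part b), bounded expected remaining cost, and
$$\mathbb E\sum_{t<\tau'}q^{1+\kappa}\le C_A.\tag{9}$$
The exponential moment follows. Finally, either $V$ moves by at least $1$, or the stage lasts at least $e^v$ rounds with $V\le v+1$. Each round costs at least $ce^{-V}$, so $B\ge c$ in both cases.

c) Let $\chi_+$ rise linearly from $0$ to $1$ on $[v+d_+,v+d_++1]$. Let $\chi_-$ do the same on $[v-d_-,v-d_-+1]$. Both are constant on either side of these intervals. Put $\beta=1-A^{-3/2}e^{-v}$. For $y\in[0,1]$, define by means of the flow chain
$$u(\theta,y)=\tilde{\mathbb E}_\theta\Big[\sup_{t\ge0}\beta^t\min\Big\{y,\ \min_{t'\le t}\chi_-(V(t')),\ \chi_+(V(t))\Big\}\Big].$$
By Lemma 4, $u$ is Lipschitz in $\theta$, uniformly in all parameters. So Proposition 2 and the choice of $j$ give
$$u(\theta^\circ,1)\ge1-\frac1{20j}-o(1)\qquad(A\to\infty),\tag{10}$$
uniformly in $\theta^\circ$. Conditioning on the first round gives
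$$u(\theta,y)=\beta\,\tilde Pu(\cdot,y)(\theta)\qquad\text{if }V(\theta)\le v+d_+\text{ and }y\le\chi_-(V(\theta)).\tag{11}$$

Fix $A$. We claim that at all pairs $(\theta,y)$ as in (11) with $V(\theta)\ge v-d_-$,
$$|(P-\tilde P)u(\cdot,y)(\theta)|\le\epsilon(v)\,q^{1+\kappa},\qquad\text{where }\epsilon(v)\to0\text{ as }v\to\infty.\tag{12}$$
By Lemma 1b), the left side is at most $Cq^2$. It therefore suffices to show that it tends to zero along any sequence with $v\to\infty$ and $U(\theta)$ bounded.

Pass to a subsequence on which $i$, $a$, $b$ and $\ell_{-i}$ in Lemma 1d) are fixed. Regard $u$ as a function of $x=\theta_a-\theta_b$, holding $y$ and the passive coordinates fixed. These functions are bounded and uniformly Lipschitz, so a further subsequence converges locally uniformly.

For bounded $x$ and large $v$, the value of $V$ does not depend on $x$, so (11) applies. Moreover $\beta\to1$, $\psi\to0$, and the expected movement of the passive coordinates tends to zero. Hence the limit is harmonic for the two-armed flow chain with means $r_i(a,\ell_{-i})$ and $r_i(b,\ell_{-i})$. By Lemma 5 it is constant. Both $Pu$ and $\tilde Pu$ tend to this constant, which proves (12).

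Now run (1) and put $y(t)=\min_{t'\le t}\chi_-(V(t'))$. By definition, $u(\theta(t+1),y(t+1))=u(\theta(t+1),y(t))$. So, by (11) and (12), the process $\beta^tu(\theta(t),y(t))$ has drift at least $-\epsilon(v)q^{1+\kappa}$ before $\tau'$. At time $\tau'$ it is zero if $V\le v-d_-$, and it is at most $e^{-\sqrt A}$ if time has run out. Using (9) and (10), and choosing first $A$ and then $v_0$ large, we obtain
$$\mathbb P\big(V(\tau')\ge v+d_+\big)\ge u(\theta^\circ,1)-e^{-\sqrt A}-C_A\epsilon(v)\ge1-\frac1{10j}.$$
By Proposition 1a), with $C$ independent of $A$,
$$\mathbb EV(\tau)-v\ge\frac9{10}d_+-\frac{d_-}{10j}-C\ge\frac7{20}\log A-C.$$
This exceeds $1$ when $A$ is large. ∎

### 4.4. Transience and Recurrence.

Starting from a calm state, run stages one after another. Let $\tau_k$ be the start of stage $k\ge0$ and $B_k$ its cost. Let $\mathcal F_k$, $V_k$ and $s_k$ be the history, the value of $V$ and the leading profile at time $\tau_k$. Put $n_k=V_0+k+2$. For a small $\lambda>0$, let
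$$Y_k=\sum_i\sum_{a\in\mathcal A_i}\big(w_a(\tau_k)\,e^{-V_k/N_i}\big)^\lambda.$$
Since $\theta(\tau_k)$ is calm, a bound on $Y_k$ is equivalent to a bound on the $M$ for which this state is $M$-balanced.

**Lemma 6.** *a) The probability that $V<cn_k$ at some time in stage $k$ is at most $Ce^{-cn_k}$. In particular, $V(t)\to\infty$ almost surely.*

*b) There is $\rho<1$ such that $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le\rho Y_k+C$.*

*Proof.* The increment $V_{k+1}-V_k$ has conditional mean at least $1$, and its modulus is at most $B_k$. So, for all small $\lambda$,
$$\mathbb E\big[e^{-\lambda(V_{k+1}-V_k)}\mid\mathcal F_k\big]\le1-\lambda/2.$$
Iterating this and using the tail of $B_k$ gives a). By (4),
$$w_a(\tau_{k+1})e^{-V_{k+1}/N_i}\le w_a(\tau_k)e^{-V_k/N_i}\,e^{-(V_{k+1}-V_k)/N_i}+Ce^{3B_k}.$$
Raise this to the power $\lambda\le1$, use subadditivity, and take expectations to obtain b). ∎

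An *exit* is a deep excursion that starts at a resting profile and is not improving. While $V$ exceeds a large constant, the leader changes only during deep excursions. So if the leader lies in a sink at a calm time, it stays in that sink until an exit begins or $V$ falls below this constant.

**Proposition 4.** *For every $M$ there are $M'$, $c$ and $C$ such that the following hold from any calm $M$-balanced state with leader $s$ and sufficiently large $V=v$.*

*a) If $s\to s'$ is improving, then with probability at least $c$ the chain reaches, at cost at most $C$, a calm $M'$-balanced state with leader $s'$. If it is neutral, the same holds with probability at least $c/v$.*

*b) If $s\to s'$ is admissible, the chain eventually reaches such a state with probability at least $c$.*

*Proof.* a) Let the deviation replace the arm $b$ of player $i$ by $a$. Choose a large integer $K$ and then a small $\epsilon>0$. Consider the event that, in the next $\lfloor\epsilon e^v\rfloor$ rounds, $a$ is played exactly $K$ times and rewarded each time, and no other trailing arm is played.

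After $j$ of these plays, the displacement of $\theta$ is $j\alpha_i(e_a-e_b)+O(\sum q)$. For small $\epsilon$, induction and Lemma 2a) show that the error stays below $1$, and that all trailing probabilities stay within constant factors of $e^{-v}$. Summing over the positions of the $K$ plays shows that the event has probability at least $c$. Its cost is bounded.

At the end of these rounds, $\theta_b-\theta_a=v-2K\alpha_i+O(1)$ and $V=v+O(1)$. The errors depend on $M$ but not on $K$. So, for large $K$, Proposition 1c) applies to the excursion from this state, and that excursion concerns $s\to s'$.

We may also require its cost to be bounded, at the price of halving the probability. This follows from Markov's inequality, using Proposition 1a) in the improving case and Proposition 1b) in the neutral case. By (4), the final state is $M'$-balanced.

b) By part a), we may suppose that $s$ lies in a sink $\mathcal S$, that the deviation is neutral, and that $s'\notin\mathcal S$. Run stages from the current state. For $k\le\epsilon v$, let $F_k$ be the event that $Y_k\le M_1$ and that, up to time $\tau_k$, there is no exit and $V\in[v/2,2v]$. By Proposition 3a),b) and Lemma 6b), $\mathbb P(F_k)\ge1/2$ if $M_1$ is large and $\epsilon$ is small.

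On $F_k$ we have $s_k\in\mathcal S$, so an improving path leads from $s_k$ to $s$. Apply part a) along this path and then to $s\to s'$. With conditional probability at least $c/v$, the chain goes from $\theta(\tau_k)$ at bounded cost to a calm $M'$-balanced state with leader $s'$, for a larger $M'$. Call this event $E_k$.

Every stage costs at least $c$. So $F_k\cap E_k$ forces an exit before $\tau_{k+J}$, for a constant $J$. Thus at most $J$ of the events $F_k\cap E_k$ can occur. Their union has probability at least $J^{-1}\cdot\epsilon v\cdot c/(2v)$, a positive constant. ∎

### 4.5. The Limit Set.

Let $v_1$ be a large constant. A stage is *low* if $V<v_1$ at some time in it. It is *irregular* if it is low, or if it contains a deep excursion whose deviation is not admissible.

**Proposition 5.** *Start from a calm $M_0$-balanced state.*

*a) For $0\le j\le k$, the probability that $s_k$ is not resting, while none of the stages $k-j,\dots,k-1$ is low or contains an exit, is at most $Ce^{-cj}$.*

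*b) For all large $k$, stage $k$ is irregular with probability at most $Cn_k^{-2}\log n_k$. If $s_0$ is resting, this holds for every $k\ge0$.*

*Proof.* a) By Lemma 6b) there is $C_1$ such that $\mathbb E[Y_{l+J}\mid\mathcal F_l]\le\rho Y_l+C_1$ for all $J\ge1$. Put $M=2C_1/(1-\rho)$.

Every profile has an improving path to a sink. So Proposition 4a) gives $c_1>0$ and $J$ with the following property, provided $v_1$ is large. If $Y_l\le M$ and $V_l\ge v_1$, then with probability at least $c_1$ the leader is resting at some calm time in $[\tau_l,\tau_{l+J}]$.

For $l\ge k-j$, let $I_l$ indicate that $s_l$ is not resting and that none of the stages $k-j,\dots,l-1$ is low or contains an exit. These indicators are nonincreasing in $l$. Put $K_0=2C_1/c_1$. Then
$$\mathbb E\big[(Y_{l+J}+K_0)I_{l+J}\mid\mathcal F_l\big]\le
\begin{cases}\big(\rho Y_l+(1-\tfrac{c_1}2)K_0\big)I_l,&Y_l\le M,\\[2pt]\big(\tfrac{1+\rho}2Y_l+K_0\big)I_l,&Y_l>M.\end{cases}$$
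Both bounds are at most $\rho'(Y_l+K_0)I_l$ for some $\rho'<1$. Iterating, and using $\sup_l\mathbb EY_l\le C$, proves a).

b) Take $j=\lceil C\log n_k\rceil$ with $C$ large. By Proposition 3b) and Lemma 6a), stage $l$ is low or contains an exit with probability at most $C/n_l$. So, if $k\ge j$,
$$\mathbb P(s_k\text{ is not resting})\le\frac{C\log n_k}{n_k}.$$
If $s_0$ is resting, a union bound over the earlier stages gives the same estimate for $k<j$.

An irregular stage must do one of the following:

- be low;
- contain a deep worsening excursion;
- contain two deep neutral excursions;
- start at a profile that is not resting and contain a deep neutral excursion.

Proposition 3b) and Lemma 6a) bound the total probability by
$$Ce^{-cn_k}+\frac C{n_k^2}+\frac C{n_k}\,\mathbb P(s_k\text{ is not resting}),$$
as required. ∎

*Proof of Theorem 1.* a) Let $\mathcal H'$ be the set of profiles $s$ such that, for some integer $M$, the state is infinitely often calm and $M$-balanced with leader $s$. By Lemma 6b) and Fatou's lemma, $\liminf Y_k<\infty$. So $\mathcal H'$ is almost surely nonempty.

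Since $V\to\infty$, Proposition 4b) and Lévy's zero–one law show that $\mathcal H'$ is closed under admissible deviations. It therefore contains a trap $H$.

By Proposition 5b) and the Borel–Cantelli lemma, only finitely many stages are irregular. At some calm time after the last of them, the leader lies in $H$. From then on it changes only during deep excursions along admissible deviations, and both ends of these lie in $H$. Hence $\mathcal H\subseteq H\subseteq\mathcal H'\subseteq\mathcal H$.

b) Along $M$-balanced times we have $U\to\infty$, so every profile of $\mathcal H'=\mathcal H$ is a limit point. Any pure limit point leads infinitely often.

Along times at which $p(t)$ tends to a point that is not pure, $U$ is bounded and $V\to\infty$. These times eventually lie in deep excursions along admissible deviations within $\mathcal H$. As $\psi\to0$, the limit lies on one of the corresponding segments.

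c) Each trap $H$ contains a resting profile $s$. By Lemma 2b), with positive probability the chain reaches a calm $M_0$-balanced state with leader $s$ and with $V$ as large as we wish. Restart the stages there. By Proposition 5b), some stage is irregular with probability at most $C\sum_kn_k^{-2}\log n_k$. This is less than $1$ when $V_0$ is large. If no stage is irregular, the leader stays in $H$, and then $\mathcal H=H$ by part a). ∎

## 5. Proof of Theorem 2.

a) Here the traps are the sinks, and every exit is worsening. By Proposition 3b) and Lemma 6a), the following hold outside an event of probability $Ce^{-ck}$:

- no stage of index at least $k/2$ is low or contains an exit;
- $V(t)\ge ck$ for all $t\ge\tau_k$.

By Proposition 5a), we may also assume that $s_k$ is resting. The leader then stays in one sink from time $\tau_k$ onwards, and this sink is $\mathcal H$.

By (4), $\tau_k\le C\exp(V_0+2\sum_{l<k}B_l)$. Proposition 3a) and a Chernoff bound give $\mathbb P(\tau_k>e^{C_2k})\le Ce^{-k}$ for a constant $C_2$. Taking $k=\lfloor(\log t)/C_2\rfloor$ proves a).

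b) Now every sink is a strict Nash equilibrium. So part a) applies, and Theorem 1 gives convergence. On the event above, every excursion after $\tau_k$ is worsening, and hence none is deep. Thus $U\ge\min\{V/2,V-G-1\}$ and $q\le Ce^{-ck}$ from then on. This gives the bound on $\mathbb E|p(t)-s^\star|$.

Finally, fix a strict equilibrium $s$ and a player $i$. The increments of $\theta_{s_i}$ have conditional variance at most $C(1-p_{s_i})$. On the event $s^\star=s$, their conditional mean is eventually at least $c(1-p_{s_i})$. On this event the martingale strong law gives
$$\sum_{t<T}(1-p_{s_i}(t))\le C\theta_{s_i}(T)+O(1).$$
By Lemma 1a) and (2), $w_a(T)\le CT$. Hence $\theta_{s_i}(T)=\sum_{a\ne s_i}\log w_a(T)\le C\log T$ for $T\ge2$. Lévy's extension of the Borel–Cantelli lemma turns this into the stated bound on the number of rounds. ∎

## 6. Conclusion.

Treating a fixed-rate policy gradient method as a transient Markov chain is effective even when there is no objective to serve as a Lyapunov function. Entropy production supplies the drift. The possible outcomes then depend only on how each player orders its payoffs.

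We have not determined the best exponent in Theorem 2. We also do not treat updates with a baseline, since our estimates use the fact that a weight can rise only when its arm is played.

## A. Appendix.

### A.1. Proof of Lemma 1.

a) Both updates move $\theta$ a bounded distance, so each $p_a$, $1-p_a$ and $Z_i$ changes by a bounded factor along the way. If $a$ is played, then $0\le\delta\theta_a\le C(1-p_a)$. Otherwise $-Cp_a\le\delta\theta_a\le0$. The claims follow, using $w_ap_a=1/Z_i$.

b) The Jacobian of $p_i$ has norm at most $Cq$. The flow of arm $a$ travels a distance at most $C(1-p_a)$. So it differs from the step (1) by at most $Cq(1-p_a)$. Now average over $a$.

c) The bounds on $q$ hold because each leader has probability at least $1/N_i$. The third arm of player $i$ lies $(g_i+h_i)/2$ below its leader. The two smallest entries of the list therefore give two trailing arms within $V$ of their leaders, so $\psi\ge ce^{-V}$. All trailing arms but one lie at least $(U+V)/2$ below their leaders, so $\psi\le e^{-(U+V)/2}\le Cqe^{-z/2}$.

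If $z\le z_*$, then $\mathbb E|\delta V|\le Cq\le C\psi$. If $z>z_*$, this bound follows from d).

d) The arms $a,b$ lie at least $z/2$ above the other arms of player $i$, and $g_j\ge U+z$ for $j\ne i$. For large $z_*$, one round cannot close these gaps. Hence $U=|x|$ and $V=\min\{h_i,\min_{j\ne i}g_j\}$. This depends only on passive coordinates, since $\theta_a+\theta_b$ is minus the sum of the other weights of player $i$. Every passive trailing arm has probability at most $\psi$, so part a) bounds the movement of the passive coordinates.

Let $\bar r_a$ be the mean reward of $a$ against the others' mixed strategies, and let $\bar r$ be the mean reward of player $i$. Then
$$\mathbb E\,\delta x=\alpha_i\big(p_a(\bar r_a-\bar r)-p_b(\bar r_b-\bar r)\big)=2\alpha_ip_ap_b\Delta+O(\psi).$$
The upper bound on the second moment follows from a). The lower bound holds because $|\delta x|\ge\alpha_i$ when the trailing one of $a,b$ is played and rewarded. ∎

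### A.2. Proof of Lemma 2.

a) By (2), $p_a=1/(Z_iw_a)\ge e^{-U}/(N_iM^{N_i})$. So every $g_i$ is at most $U+C_M$. As $n\ge2$, so is $V$.

b) Let $g$ be the weight of $s_i$ minus the largest other weight of player $i$. Each round raises $g$ by at least $\alpha_i(1-p_{s_i})\ge c\min\{1,e^{-g}\}$. Hence $s$ eventually leads and $e^{U(t)}\ge c(t+1)$. Lemma 1a) and (2) then give $w_a(t)\le C(t+1)^{1/N_i}\le Ce^{U(t)/N_i}$. ∎

### A.3. Proof of Lemma 3.

Along the reversed flow of arm $a$, the derivative of $\log p_a$ is $-|e_a-p_i|^2$. So there is $\mu>1$ such that $p_a\circ\Gamma_a\le p_a/\mu$ wherever $p_a\le1/2$.

For the first inequality, put $I=\int_{\{p_a\le1/2\}}p_a^\gamma F^2dm$. Since $\Gamma_a$ preserves $p_a\,dm$,
$$\int_{\{p_a\le1/2\}}p_a^\gamma(F\circ\Gamma_a)^2dm\le\mu^{\gamma-1}I.$$
The set $\{p_a\le\epsilon\}$ contributes at most $\epsilon^\gamma$ to $I$. Elsewhere $p_a^\gamma\le\epsilon^{\gamma-1}p_a$. Minkowski's inequality gives
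$$\sqrt I\le\epsilon^{\gamma/2}+\sqrt{\epsilon^{\gamma-1}\mathcal E(F)}+\sqrt{\mu^{\gamma-1}I}.$$
Rearrange and sum over $a$.

For the second inequality, fix distinct arms $a,b$, and let $\Omega$ be the set where both trail. We ignore the null set where two weights of a player are equal. On $\Omega$, the reversed flow of $a$ lowers $\theta_a$ and preserves the order of the player's other weights, which all rise. So $\Gamma_a$ maps $\Omega$ into itself, as does $\Gamma_b$.

After decreasing $\mu>1$ if necessary, $\Gamma_a$ multiplies $p_b/p_a$ by at least $\mu$ on $\Omega$. For arms of different players this was shown above. For arms of one player, $\theta_b-\theta_a$ increases at rate $1-p_a+p_b\ge1/2$. The same holds with $a$ and $b$ exchanged.

Write $\theta'=\Gamma_a\theta$ and $\theta''=\Gamma_b\theta'$. The Jacobian of $\theta\mapsto\theta''$ with respect to $dm$ is
$$\mathcal J=\frac{p_a(\theta)}{p_a(\theta')}\cdot\frac{p_b(\theta')}{p_b(\theta'')}.$$
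On $\Omega$ we therefore have
$$\frac{\mathcal Jp_a(\theta'')}{p_a(\theta)}=\frac{(p_a/p_b)(\theta'')}{(p_a/p_b)(\theta')}\ge\mu,\qquad\frac{\mathcal Jp_b(\theta'')}{p_b(\theta)}=\frac{(p_b/p_a)(\theta')}{(p_b/p_a)(\theta)}\ge\mu.$$
With $W=\min\{p_a,p_b\}\mathbf 1_\Omega$, a change of variables gives
$$\int W(\theta)F(\theta'')^2dm\le\mu^{-1}\int WF^2dm.$$

Also $\int W(\theta)(F(\theta'')-F(\theta))^2dm\le C\mathcal E(F)$. To see this, split the difference at $\theta'$, and note that $\Gamma_a$ changes $p_b$ and $dm$ by bounded factors. Minkowski's inequality now gives $\int WF^2dm\le C\mathcal E(F)$. Summing over pairs proves the claim. ∎

### A.4. Proof of Lemma 4.

Consider one rewarded player in the two copies, both following the flow of the same arm. At flow time $u\in[0,\alpha]$, put $d(u)=\theta(u)-\theta'(u)$ and $D(u)=d(u)\cdot(p(u)-p'(u))$. Then
$$\dot d=-(p-p'),\qquad\frac{\mathrm d}{\mathrm du}|d|^2=-2D.$$
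The function $\log Z$ is convex with $1$-Lipschitz gradient, so $D\ge|p-p'|^2$. This proves the first claim.

For the second, we may assume $|\theta-\theta'|\le1$. Let $\|\xi\|^2$ be the variance of the entries of a vector $\xi$ under $p(0)$, so that $\|\xi\|\le|\xi|$. The Hessian of $\log Z$ is the covariance form of $p$, and all the probability vectors involved are comparable entry by entry. So $D(u)$ is within constant factors of $\|d(u)\|^2$. For every $u\in[0,\alpha]$,
$$c\sqrt{D(0)}\le\|d(0)\|\le\|d(u)\|+\int_0^\alpha|\dot d|\le C\sqrt{D(u)}+\int_0^\alpha\sqrt D.$$
Squaring and integrating gives $D(0)\le C\int_0^\alpha D$.

Each player is rewarded with probability at least $c$. Thus, in each round, its $|d|^2$ decreases in expectation by at least $cD(0)$. Now $D(0)$ is the sum of the two relative entropies between $p(0)$ and $p'(0)$. By the chain rule, the relative entropy between the two laws of the whole sequence is at most $C|\theta-\theta'|^2$. Pinsker's inequality completes the proof. ∎

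### A.5. Proof of Lemma 5.

Label the arms so that $r_a\ge r_b$. The update (1) has nonnegative drift in $x$. So, by the estimate in Lemma 1b), the flow chain satisfies $\mathbb E\,\delta x\ge-Cq^2$. It also satisfies $\mathbb E(\delta x)^2\ge cq$.

For sufficiently negative $x$, the positive function $-x-e^{x/2}$ therefore has drift at most $Cq^2-cq^{3/2}\le0$. Hence $x(t)$ cannot tend to $-\infty$. From any half-line $[y,\infty)$, the chain exceeds any given level with probability bounded below. So $\limsup x(t)=\infty$ almost surely.

Suppose that $f$ is bounded, Lipschitz, harmonic and not constant. Normalize it so that $\inf f=0$ and $\sup f=1$, and fix a small $\epsilon>0$. Start at a point where $f>1-\epsilon$. By the maximal inequality, with positive probability $f\ge1-2\epsilon$ along the whole path. Steps have length at most $2\alpha$. So, for every large $y$, there is $x'\in[y,y+2\alpha]$ with $f(x')\ge1-2\epsilon$. In the same way there is $x''\in[y+2\alpha,y+4\alpha]$ with $f(x'')\le2\epsilon$.

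Now start at $x'$. Each rewarded play of $a$ moves the chain up by an amount of order $e^{-y}$, and $b$ has probability at most $e^{-y}$ in each round. So, with probability at least a constant $c$ independent of $y$ and $\epsilon$, only $a$ is played until $x''$ is reached. The overshoot is then $O(e^{-y})$. Optional stopping for $1-f$ gives
$$2\epsilon\ge c\,(1-2\epsilon-Ce^{-y}).$$
This is false for small $\epsilon$ and large $y$. ∎
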